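# Additive degree guarantees for node-weighted network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study network design with costs and degree bounds on the nodes. Ravi, Marathe, Ravi, Rosenkrantz and Hunt approximated both the cost and the degrees of one-connected networks within logarithmic factors, and asked for a better guarantee on the degrees. We give a randomized polynomial-time algorithm whose degree error is additive and independent of the size of the graph.

For generalized Steiner forests, and for all constrained forest problems defined by proper functions, the cost is $O(\log n)$ times optimum and every degree bound is exceeded by at most an absolute constant. Neither guarantee can be improved, except in the constants, unless $NP\subseteq BPP$. For edge-connectivity requirements of at most $r$, the cost ratio is $O(r^4\log n)$ and the additive error is $O(r^2)$. The same bounds hold when the cost of each node is an arbitrary nondecreasing function of its number of ports.

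## 1 Introduction

### 1.1 Motivation

A switch has a price and a limited number of ports. Once it is bought, using another of its ports costs nothing. A designer must therefore decide which switches to buy, a covering problem, while distributing links among them, a packing problem.

Ravi et al. [23] introduced approximation algorithms for this combination. For a Steiner tree on $k$ terminals with degree bound $b$, they obtain degree $O(b\log(k/b))$ and cost $O(\log k)$ times optimum. They state that the result extends to generalized Steiner forests and constrained forests. They close by asking for better guarantees with edge costs, and for a better degree guarantee with node costs.

With edge costs, the degree error has since been made additive, even for higher connectivity [17, 25]. We obtain an additive error with node costs.

### 1.2 Degree-bounded forests with node costs

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. A function $f:2^V\to\{0,\dots,r\}$ is *proper* if $f(\emptyset)=0$, $f(U)=f(V\setminus U)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. A *network* is a set $F\subseteq E$ with at least $f(U)$ edges leaving every $U\subseteq V$. We assume that $f$ can be evaluated in polynomial time.

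The case $r=1$ includes Steiner trees, generalized Steiner forests and non-fixed point-to-point connection [12]. Two standard reductions limit what can be achieved.

**Observation 1.1** *Already for Steiner trees, it is NP-hard to meet the degree bounds exactly, by reduction from Hamiltonian path. Even without degree bounds, it is NP-hard to approximate the node cost within $o(\log n)$, by reduction from set cover [16, 24].*

**Theorem 1.2** *Consider a $\{0,1\}$-valued proper function, nonnegative costs on nodes and edges, and degree bounds $b_v$ that some network obeys. A randomized polynomial-time algorithm finds, with high probability, a forest that is a network, has degree at most $b_v+O(1)$ at every node $v$, and costs $O(\log n)$ times as much as the cheapest network obeying the bounds.*

The logarithm here is in $n$, whereas that of [23] is in $k$. Our constants are large, and we have not tried to reduce them.

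### 1.3 Extension to higher connectivity

Suppose that each pair $u,v$ requires $r_{uv}\le r$ edge-disjoint paths. The largest requirement separated by a set is a proper function of that set. The next theorem therefore covers survivable network design.

**Theorem 1.3** *Consider a proper function with values at most $r$, nonnegative costs on nodes and edges, and degree bounds $b_v$ that some network obeys. A randomized polynomial-time algorithm finds, with high probability, a network with degrees at most $b_v+O(r^2)$ that costs $O(r^4\log n)$ times as much as the cheapest network obeying the bounds.*

### 1.4 Extension to degree-dependent costs

More generally, let $g_v(d)\in[0,\infty]$ be the price of $d$ ports at $v$. We assume only that $g_v$ is nondecreasing and $g_v(0)=0$. Let $OPT$ be the minimum of $\sum_v g_v(\deg_F(v))$ over all networks $F$.

**Theorem 1.4** *Suppose that $f$ is proper with values at most $r$ and that $OPT<\infty$. A randomized polynomial-time algorithm finds, with high probability, a network $F$ and integers $d_v\ge0$, positive at every node used by $F$, such that*
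$$\deg_F(v)\le d_v+O(r^2)\quad(v\in V),\qquad \sum_v g_v(d_v)=O(r^4\log n)\cdot OPT.$$

To deduce Theorem 1.3, move each edge cost to a new node subdividing that edge. Let $g_v(d)$ be the cost of $v$ for $1\le d\le b_v$, and infinite for larger $d$. Theorem 1.2 follows by taking $r=1$ and breaking cycles.

Section 2 reviews earlier work, and Section 3 develops our tools. Section 4 proves Theorem 1.4 from a procedure that improves a given network. Section 5 constructs this procedure, using a decomposition of the optimal network proved in Section 6.

## 2 Related work

### 2.1 Cost and degree together

For edge costs, Goemans [10] and Singh and Lau [25] obtained spanning trees of at most optimal cost with degree errors two and one, respectively. Lau and Singh [17] obtained twice the optimal cost with error $3$ for Steiner forests and $6r+3$ for survivable networks. Lau and Zhou [18] reduced the latter to $3r$. Dinitz, Kortsarz and Li [6] treat norms of the degree vector. These objectives do not capture a node price that is shared by many edges. For such prices, we know of no published improvement on the degree guarantee of [23] for forests, and of no additive guarantee for higher connectivity.

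Steiner problems with degree-dependent costs were formulated by Iwainsky et al. [14].

### 2.2 One objective at a time

Without degree bounds, Klein and Ravi [16] obtained a logarithmic ratio for node-weighted forests, and Nutov [21] obtained $O(r\log n)$ for survivable networks. Without costs, Fürer and Raghavachari [8] obtained error one for Steiner trees. Ravi, Raghavachari and Klein [22] extended local improvement to proper functions. Our deficiency function generalizes the separator bounds used in those two papers.

### 2.3 Techniques

Our greedy analysis follows that of submodular cover [27] and of covering with hard capacities [5]. We control congestion with exponential prices, as in online routing [2], and use multiplicative weights [7]. A failed rounding attempt yields a cutting plane, as in [4, 1].

A direct iteration of our improvement step could leave an unlucky node with logarithmic error. We avoid this by applying the same purchases in a random order and averaging the outcomes. The independence argument used for this is reminiscent of sample compression [19].

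## 3 Background

We may assume $1\le r<n$. Put $c(v)=g_v(1)$. If this is infinite, delete the edges at $v$ and put $c(v)=0$.

We write $V(F)$ for the nodes used by $F$, $\chi_F$ for its incidence vector, and $\delta(U)$ for the edges leaving $U$. For an edge vector $x$, let $\deg_x(v)=x(\delta(v))$, and let $x(A,B)$ be its total between $A$ and $B$. A node function applied to a set denotes a sum. In particular, $\deg_F(W)=\sum_{v\in W}\deg_F(v)$.

### 3.1 Fractional networks

A vector $x\in[0,1]^E$ is *feasible* if $x(\delta(U))\ge f(U)$ for all $U$. A set is *tight* if equality holds. For $x=\chi_F$ we say *$F$-tight*.

**Fact 3.1** [11, 15] *Let $A,B$ be tight for a feasible $x$. Either $A\cap B$ and $A\cup B$ are tight, or $A\setminus B$ and $B\setminus A$ are tight and $x(A\cap B,V\setminus(A\cup B))=0$. There is a laminar family of tight sets whose cuts contain every positive edge that belongs to a tight cut.*

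**Fact 3.2** [9, 17] *The cut constraints can be separated in polynomial time. Given a feasible $x$ and nonnegative edge prices, one can find in polynomial time a network of at most twice the price of $x$, with degrees at most $\deg_x(v)+10r$.*

Lau and Singh prove the rounding statement, with bound $\lceil\deg_x(v)\rceil+6r+3$, for pairwise requirements. We recall why this suffices. Suppose $x$ satisfies the constraints for the cuts of its Gomory–Hu tree, and delete the tree edges of value less than $j$. The sets with $f<j$ are closed under complements and disjoint unions, so every union of the remaining components has $f<j$. Thus a set with $f=j$ separates two nodes that are $j$-connected in $x$. This gives separation. It also shows that we may round for the pairwise requirements obtained by rounding down the connectivities of $x$ and capping them at $r$.

**Fact 3.3** [21, 26] *A network $F_0$ with $c(V(F_0))=O(r\log n)\cdot OPT$ can be found in polynomial time.*

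Here one applies Nutov's $O(\log n)$-approximation for node-weighted covers of uncrossable families to each of the $r$ augmentation phases of [26].

### 3.2 Deficiency

For a feasible $h$ and $W\subseteq V$, define
$$\operatorname{def}_h(W)=\max_{\mathcal U}\sum_{U\in\mathcal U}\bigl(f(U)-h(U,V\setminus(U\cup W))\bigr),$$
where $\mathcal U$ ranges over families of disjoint subsets of $V\setminus W$. Increasing $h$ cannot increase the deficiency. If $h\ge\chi_F$ for a network $F$, then $\operatorname{def}_h(W)\le\deg_F(W)$.

Deficiency is a lower bound on the total degree needed at $W$. It can nearly be attained on a whole chain of sets at once.

**Lemma 3.4** *Let $h$ be feasible, let $\lambda\in\mathbb R_{\ge0}^V$, and put $W(\theta)=\{v:\lambda_v>\theta\}$. There is a feasible $x\le h$ such that, for every $\theta\ge0$,*
$$\deg_x(W(\theta))\le\operatorname{def}_h(W(\theta))+8r|W(\theta)|.$$

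**Proof:** Start with $h$. Process the edges $uv$ in nonincreasing order of $\max\{\lambda_u,\lambda_v\}$, lowering each as far as feasibility allows.

Fix a nonempty $W=W(\theta)$, and consider the moment when exactly the edges incident to $W$ have been processed. Each of them that is still positive lies in a tight cut. Take the family of Fact 3.1 and complement the members containing a fixed node of $W$. The family remains laminar.

The maximal members disjoint from $W$ are pairwise disjoint. By tightness, their edges to $W$ have total value at most $\operatorname{def}_h(W)$.

The other members have at most $2|W|$ distinct intersections with $W$. Those with a given intersection form a chain. An edge incident to $W$ that leaves a member of this chain also leaves its smallest or its largest member. These edges therefore have total value at most $4r|W|$, and each is counted at most twice in $\deg_x(W)$. □

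For the rest of this section, fix a network $F$ and a vector $s\in\mathbb Z_{\ge0}^V$. Each node with $s_v>0$ has a weight $\pi_v$ that is an integer power of two. All other nodes have weight zero. *Level $t$* is $A_t=\{v:\pi_v=2^t\}$, where $t$ ranges from the smallest to the largest exponent present.

**Lemma 3.5** *Let $\chi_F\le h\le1$ and $\beta\ge\deg_F$, and put*
$$\Gamma_t(W)=\beta(W)-\operatorname{def}_h(W)+s(A_t\setminus W).$$
*There are a feasible $x\le h$, a vector $0\le q\le s$, and sets $W_t\supseteq W_{t+1}$ such that*
$$\deg_x+q\le\beta+8r,\qquad \pi\cdot q\ge\tfrac12\sum_t2^t\Gamma_t(W_t).$$

**Proof:** Maximize $\pi\cdot q$ under the stated constraints on $x$ and $q$. The point $(\chi_F,0)$ satisfies them. By linear programming duality, for some $\lambda\ge0$ the maximum equals
$$\sum_v\lambda_v(\beta_v+8r)-\min_{x\le h\text{ feasible}}\sum_v\lambda_v\deg_x(v)+\sum_vs_v(\pi_v-\lambda_v)^+.$$
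By Lemma 3.4 this is at least
$$\int_0^\infty\Bigl(\beta(W(\theta))-\operatorname{def}_h(W(\theta))+s\bigl(\{v:\pi_v>\theta\}\setminus W(\theta)\bigr)\Bigr)\,d\theta.$$
The integrand is nonnegative, and on $[2^{t-1},2^t)$ it is at least $\Gamma_t(W(\theta))$. Choose $W_t$ to minimize the latter over that interval. □

### 3.3 Legs and flows

We next describe how degree can be moved between nodes. An *end* is an ordered pair $a=(w,u)$ with $wu\in F$. We say that it is *at* $w$ and has *foot* $u$. For a node $z$, let $\mathcal R(a,z)$ be the family of $F$-tight sets containing $u$ but neither $w$ nor $z$. The edge $wu$ rules out the second alternative of Fact 3.1, so this family is closed under intersection and union.

A *leg of amount $m$* from $a$ to $z$ is a vector $\ell\in[0,m]^{E\setminus F}$ with
$$\deg_\ell(z)\le m,\qquad \ell(\delta(U))\ge m\quad(U\in\mathcal R(a,z)).$$
Its *load* is $\deg_\ell(v)$ at each $v\ne z$, and zero at $z$. Legs from $a$ to $z$ can be scaled and added.

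The digraph $\mathcal D_t$ consists of a source, a sink, the nodes of $G$, and the ends. It has the following arcs:

- an arc of capacity $s_v$ from the source to each $v\in A_t$;
- an arc of capacity one from each node $w$ to each end at $w$;
- an uncapacitated arc, called a *move*, from each end to each node;
- an uncapacitated arc from each node to the sink.

A flow is *equipped* if every move carries a leg whose amount is the flow on that move. Put $\varepsilon=1/(r+1)$.

**Lemma 3.6** *Consider an equipped flow of value $\varphi$ in $\mathcal D_t$, with flow $\tau_v$ from $v$ to the sink and total load $L_v$ at $v$. Suppose that all positive moves enter a set $Y$. Let $h=\chi_F+h'$, where $h'=\min\{1,\varepsilon\sum\ell\}$ and the sum is over the legs. Then, for every $W$,*
$$\deg_F(W)+\varepsilon\tau(W)+\varepsilon L(W)-\operatorname{def}_h(W)+s(A_t\setminus W)\ge\varepsilon\varphi-r|Y|.$$

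**Proof:** Take a family attaining $\operatorname{def}_h(W)$. Its members that meet $Y$ contribute at most $r|Y|$. For any other member $U$, let $m(U)$ be the flow through the ends at $W$ with foot in $U$. Then $m(U)\le|F\cap\delta(U)|$. We claim that
$$f(U)\le|F\cap\delta(U)|-\varepsilon m(U)+h'(\delta(U)).\tag{1}$$

If $U$ is not $F$-tight, this follows from $(1-\varepsilon)(f(U)+1)\ge f(U)$. If it is tight, the legs of these ends have total value at least $m(U)$ on $\delta(U)$. Their sum has entries at most $m(U)\le r$, so $\varepsilon$ times their sum is at most $h'$. This proves (1).

Thus $U$ contributes at most $\chi_F(U,W)-\varepsilon m(U)+h'(U,W)$. Let $\mathrm{out}$ be the flow through all ends at $W$, and let $\mathrm{in}$ be the flow on moves into $W$. Summing over the family gives
$$\operatorname{def}_h(W)\le\deg_F(W)-\varepsilon\,\mathrm{out}+\varepsilon(\mathrm{in}+L(W))+r|Y|.$$
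Flow conservation gives $\mathrm{out}-\mathrm{in}\ge\varphi-s(A_t\setminus W)-\tau(W)$, and the lemma follows. □

## 4 Approximating both cost and degree: Proof of Theorem 1.4

### 4.1 Overview

If $OPT=0$, delete the edges at nodes with $c(v)>0$, bound each degree by the number of free ports, and apply Fact 3.2. Otherwise, by trying polynomially many values and keeping the cheapest output, assume that we know $\Lambda\in[OPT,2OPT]$.

An *option* is a pair $o=(v,d)$ with $1\le d<n$ and $g(o):=g_v(d)\le\Lambda$. Let $N$ be the number of options. Fix an optimal network $F^*$, and let $y^*$ be the incidence vector of its options $(v,\deg_{F^*}(v))$, $v\in V(F^*)$.

We maintain $y\in[0,1]^N$ with $g\cdot y\le2\Lambda$. A *batch* consists of $N$ independent draws. Each draw gives option $o$ with probability $y_o/N$, and gives nothing with the remaining probability. The expected cost of a batch is at most $2\Lambda$.

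A *state* consists of a network $F$ and a vector $b$ of purchased ports. Its *surplus* is $s_v=(\deg_F(v)-b_v)^+$. A batch changes $b$ to $b'$, where $b'_v$ is the maximum of $b_v$ and all $d$ for which $(v,d)$ is drawn.

Put $\gamma=1/(768r)$. The following lemma is proved in Section 5.

**Lemma 4.1** *There is a randomized polynomial-time procedure* Step *whose input is $y$, a state $(F,b)$ and a batch. It may abort with a vector $\alpha\in[0,1]^N$ satisfying $\alpha\cdot y<1/8$ and $\alpha\cdot y^*\ge1/4$. Otherwise it returns a state $(F',b')$ with surplus $s'$, and vectors $0\le q\le s$ and $\xi\ge0$, such that*

*(a) $s'_v\le s_v-q_v+20r+\xi_v$ for every $v$;*

*(b) $\sum_{v\notin V(F),\,b'_v=0}c(v)\deg_{F'}(v)\le64r\Lambda$.*

*Moreover, if the batch is random and an abort is counted as $q=s$ and $\xi=0$, then*

*(c) $\mathbb E\,q_v\ge\gamma s_v$ and $\mathbb E\,2^{\xi_v/2}\le64$ for every $v$.*

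### 4.2 The algorithm

Let $R=\lceil C\gamma^{-1}\ln n\rceil$, where the absolute constant $C$ is large enough that
$$n(1-\gamma/2)^R\le1,\qquad n^2R\bigl(e^{-\gamma R/8}+2^{-R}\bigr)\le1/8.\tag{2}$$
With $F_0$ from Fact 3.3, put
$$D=2+68r/\gamma,\qquad Q=c(V(F_0))+64rR\Lambda,\qquad P=34rQ/\gamma.$$
Thus $D=O(r^2)$ and $P=O(r^4\log n)\Lambda$.

**Input:** $G$, $f$, the functions $g_v$, and $\Lambda$.

**Output:** A network and integers $d_v$ as in Theorem 1.4.

1. Run the ellipsoid method on $y$, imposing $y\in[0,1]^N$ and $g\cdot y\le2\Lambda$. At a point satisfying these constraints, repeat the following *trial* until it gives an output or a cutting plane.
2. Draw $2R$ batches. If their total cost exceeds $32R\Lambda$, end the trial. Let $B_v$ be the largest number of ports drawn at $v$, or zero if there is none.
3. Look for a feasible $x$ with
$$\deg_x(v)\le B_v+2D\quad(v\in V),\qquad \sum_{v:B_v=0}c(v)\deg_x(v)\le16P.\tag{3}$$
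4. If one exists, round it by Fact 3.2, using the last sum as the price. Output the network and stop. Set $d_v=\max\{B_v,1\}$ on its nodes and $d_v=0$ elsewhere.
5. Otherwise, order the batches uniformly at random. Starting from $(F_0,0)$, apply Step with each of the first $R$ batches. If a call aborts, return the cutting plane $\alpha\cdot y\ge1/8$.

### 4.3 Performance guarantee

For the analysis, imagine that line 5 is always executed. Let $\mathbf Z$ be the list of batches before reordering. Let $(F_i,b^i)$ and $s^i$ be the state and surplus after $i$ calls, and put
$$P_i=\sum_{v:b^i_v=0}c(v)\deg_{F_i}(v).$$
After an abort, take all surpluses and all $P_i$ to be zero.

**Lemma 4.2** *With probability at least $7/8$ over $\mathbf Z$, every node satisfies $\mathbb E[s^R_v\mid\mathbf Z]\le D$.*

**Proof:** Fix $i<R$ and $v$, and suppose that no call has aborted. For each unused batch, consider the expectations of $q_v/s^i_v$ and $\xi_v$ if that batch were used next. These expectations are over the internal choices of Step, and we read $0/0$ as $1$. Call $(i,v)$ *bad* if their averages over the unused batches are, respectively, less than $\gamma/2$ or more than $14$.

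Condition on the order, the first $i$ batches, and the internal choices so far. This fixes the state. The unused batches remain independent samples, and there are $R'\ge R$ of them. By Lemma 4.1(c) and the Chernoff bound, the first average is too small with probability at most $e^{-\gamma R/8}$. By Jensen's and Markov's inequalities, the second is too large with probability at most $64^{R'}2^{-7R'}\le2^{-R}$.

By (2) and Markov's inequality, with probability at least $7/8$ over $\mathbf Z$,
$$n\sum_{i,v}\Pr[(i,v)\text{ is bad}\mid\mathbf Z]\le1.\tag{4}$$

Now fix such a $\mathbf Z$. At every call, the next batch is uniform among the unused ones. Surpluses never exceed $n$, so Lemma 4.1(a) gives
$$\mathbb E[s_v^{i+1}\mid\mathbf Z]\le(1-\gamma/2)\,\mathbb E[s_v^i\mid\mathbf Z]+34r+n\Pr[(i,v)\text{ is bad}\mid\mathbf Z].$$
Iterating, and using (2) and (4), gives the bound $1+68r/\gamma+1$. □

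**Lemma 4.3** $\mathbb E\,P_R\le P$.

**Proof:** By Lemma 4.1(b), the nodes of $F_i$ with $b_v^i=0$ have total cost at most $Q$. At these nodes, degree equals surplus.

When we do not condition on $\mathbf Z$, each call receives a fresh random batch. Jensen's inequality gives $\mathbb E\,\xi_v\le12$. Lemma 4.1 therefore implies
$$\mathbb E\,P_{i+1}\le(1-\gamma)\,\mathbb E\,P_i+32rQ+64r\Lambda.$$
The result follows from $P_0\le nQ$, $64r\Lambda\le Q$ and (2). □

**Lemma 4.4** *A trial gives an output or a cutting plane with probability at least $1/4$.*

**Proof:** By the last two lemmas and Markov's inequality, with probability at least $5/8$ the batches cost at most $32R\Lambda$, satisfy Lemma 4.2, and satisfy $\mathbb E[P_R\mid\mathbf Z]\le8P$. Fix such batches.

If line 5 aborts with probability at least $1/2$, we are done. Otherwise let
$$x=\mathbb E[\chi_{F_R}\mid\mathbf Z,\text{ no abort}].$$
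This is a convex combination of networks. The extra conditioning at most doubles the bounds above, and $b^R\le B$. Hence $x$ satisfies (3), and line 4 gives an output. □

Every inequality given to the ellipsoid method holds throughout the box
$$\{y\in[0,1]^N:\|y-y^*\|_\infty\le1/(8N)\}.$$
This box has volume at least $(8N)^{-N}$, so only polynomially many cutting planes can occur [13]. By Lemma 4.4, polynomially many trials give an output with high probability. Its degrees are at most $d_v+2D+10r$, and
$$\sum_vg_v(d_v)\le32R\Lambda+32P.$$
This proves Theorem 1.4 from Lemma 4.1.

## 5 One improvement step: Proof of Lemma 4.1

### 5.1 Outline

Fix $y$ and a state $(F,b)$. We may assume $s\ne0$, since otherwise Step can keep $F$.

We first give a procedure Try with guarantees for weighted sums over the nodes. It takes weights $\pi$ as in Section 3.2, and weights $\nu_v\ge1/n$ with $\nu(V)=2$. Put
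$$M=\pi\cdot s,\qquad K=2r(r+1).$$
Let $LP(b',\xi)$ be the maximum of $\pi\cdot q$ over feasible $x$ and $0\le q\le s$, subject to
$$\deg_x+q\le b'+s+10r+\xi,\qquad \sum_{v\notin V(F),\,b'_v=0}c(v)\deg_x(v)\le32r\Lambda.\tag{5}$$
Rounding a solution by Fact 3.2, with the last sum as the price, gives parts (a) and (b) of Lemma 4.1.

To certify that this program has large value, Try builds an equipped flow of value $\varphi_t$ in each $\mathcal D_t$. All its positive moves, and all its flow to the sink, are at a set $Y_t$ of *open* nodes. The *score* is $S=\sum_t2^t\varphi_t\le M$. There are also multipliers $\omega_{t,v}$, initially one. A unit of load at $v$ on level $t$ has price
$$\frac{M}{64r}\left(\frac{2c(v)}{\Lambda}+\nu_v\omega_{t,v}\right).\tag{6}$$

An *augmentation to $z$ of size $\Delta$* changes the flow of one level, subject to its capacities, as follows.

- The flow $\tau_z$ from $z$ to the sink grows by $\Delta\ge0$. The other sink arcs are unchanged.
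- Moves may enter only $Y_t\cup\{z\}$.
- A decrease on a move scales down its leg. An increase comes with a new leg of that amount.
- The new legs have total load $L'_v\le2r$ at every node $v$.

Its *profit* is $2^t\Delta$ minus the price of $L'$. To *perform* it, update the flow, add $z$ to $Y_t$, and multiply each $\omega_{t,v}$ by $1+L'_v/(2r)$.

The augmentations form a polytope containing zero, and we can optimize over it in polynomial time. Indeed, for $m\le1$ the cut conditions on a leg from $(w,u)$ to $z$ say exactly that $\chi_F-\varepsilon m\chi_{wu}+\varepsilon\ell$ satisfies $f$ after $w$ and $z$ are identified. Identification preserves properness, so Fact 3.2 provides separation. Earlier solutions affect only the objectives and right-hand sides of these programs, so bit lengths remain polynomial.

Finally, define the *room* provided by $d$ ports at $z$ as
$$\sigma(z,d)=(d-\deg_F(z)+s_z)^+.$$

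### 5.2 The procedure Try

**Input:** $y$, $(F,b)$, weights $\pi,\nu$, and a batch.

**Output:** A new state and vectors $q,\xi,\omega$, or an abort.

1. If $LP(b,0)\ge M/(56r)$, put $\xi=0$ and $\omega=1$, and go to line 8.
2. Start with zero flows and empty sets $Y_t$. Execute lines 3–6 for each draw of the batch.
3. While some level $t$ has an augmentation of size $K$ and nonnegative profit to a node of $V(F)\setminus Y_t$, perform one.
4. For every option $o=(z,d)$ and level $t$, find a most profitable augmentation to $z$ subject to $\tau_z+\Delta\le K+\sigma(z,d)$. Retain it if it exists and $\Delta\ge K$, discarding it also if its profit is negative. Let $\operatorname{gain}(o)$ be the sum of $2^t\Delta$ over the retained augmentations.
5. If $S<M/16$ and $\sum_oy_o\operatorname{gain}(o)<M/8$, abort with $\alpha_o=\operatorname{gain}(o)/M$.
6. Read the draw. If it is an option, perform the augmentations retained for it.
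7. Let $L_{t,v}$ be the total load at $v$ of all legs ever added on level $t$. Put $\xi_v=\max_tL_{t,v}/r$ and $\omega_v=\max_t\omega_{t,v}$.
8. Solve $LP(b',\xi)$ and round the solution.

### 5.3 A potential function argument

**Lemma 5.1** *If line 7 is reached, then $2^{\xi_v/2}\le\omega_v$ for all $v$, $\nu\cdot\omega\le34$, and $LP(b',\xi)\ge S/(8r)$.*

**Proof:** The first assertion follows from $2^a\le1+a$ on $[0,1]$.

Consider the potential $\Phi=\sum_{t,v}\nu_v(\omega_{t,v}-1)$. For any augmentation, the second term of (6) charges exactly $M/32$ times the increase in $\Phi$. Every performed augmentation has nonnegative profit. Thus at all times
$$\Phi\le32S/M,\qquad \sum_{t,v}c(v)L_{t,v}\le32r\Lambda.\tag{7}$$
In particular, $\nu\cdot\omega\le2+\Phi\le34$.

Every performed augmentation has size at least $K$, so $|Y_t|\le\varphi_t/K$. On every level, $\tau_v\le K+\sigma(v,b'_v)$. Let $h$ be the coordinatewise maximum of the vectors that Lemma 3.6 assigns to the levels, and put
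$$\beta_v=\deg_F(v)+2r+\sigma(v,b'_v)+\xi_v=b'_v+s_v+2r+\xi_v.$$
Lemma 3.6 gives $\Gamma_t(W)\ge\varepsilon\varphi_t/2$ for every $W$. Lemma 3.5 now gives $x\le h$ and $q$ that satisfy the degree constraints of (5), with
$$\pi\cdot q\ge\varepsilon S/4\ge S/(8r).$$

A node $v\notin V(F)$ with $b'_v=0$ is never opened, so $\deg_h(v)\le\varepsilon\sum_tL_{t,v}$. The remaining constraint of (5) follows from (7). □

### 5.4 An averaging lemma

We need the following decomposition, proved in Section 6.

**Lemma 5.2** *Suppose $LP(b,0)<M/(56r)$. For every $t$ there are a set $W_t\subseteq V$ and an equipped flow in $\mathcal D_t$, made up of $\varphi_t^*$ source–sink walks of unit value, such that:*

*(i) the walks visit only nodes of $G$ in $W_t$, and at most $\sigma(z,\deg_{F^*}(z))$ of them enter the sink from $z$;*

*(ii) summed over all levels, the load is at most $2r$ at every node and is zero outside $V(F^*)$;*

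*(iii) $\sum_t2^t(\varphi_t^*-K|W_t|)\ge M/2$.*

**Lemma 5.3** *Whenever line 5 is reached with $S<M/16$, we have $\sum_oy_o^*\operatorname{gain}(o)\ge M/4$.*

**Proof:** Fix a level. Stop each walk of Lemma 5.2 at its first move into a node outside $Y_t$, if there is one, and send it from there to the sink. For this proof, give each node outside $Y_t$ a separate copy that receives these moves and whose only outgoing arc goes to the sink.

Subtract the current flow from the resulting flow, and decompose the difference into simple paths and cycles that agree with its signs. The source–sink paths have total value at least $\varphi_t^*-\varphi_t$. Group them by their last node $z\in W_t$.

Each group is an augmentation to $z$, with scaled legs from Lemma 5.2. Together the groups use each of those legs at most once. By (ii) and (7), the total price of these legs over all levels is at most
$$\frac M{16}+\frac M{32}(2+\Phi)\le\frac M8+S.$$
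Hence the total profit of all groups is at least
$$\sum_t2^t\varphi_t^*-2S-M/8.\tag{8}$$

If $z\in V(F)\setminus Y_t$, its group has profit at most $2^tK$. Otherwise its size would exceed $K$, and a scaled copy could have been performed in line 3.

For any other $z$, no walk was cut short at $z$: either $z$ is open, or it has no ends and the walk already finished there. By (i), a nonempty group is then a candidate in line 4 for the option $(z,\deg_{F^*}(z))$. If its profit exceeds $2^tK$, the best candidate is retained and contributes at least that profit to the gain.

In either case we lose at most $2^tK$ for each $z\in W_t$. By (8) and (iii), the total gain is at least $M/2-2S-M/8\ge M/4$. □

Since $0\le\operatorname{gain}(o)\le M$, every abort supplies a vector $\alpha$ as required by Lemma 4.1. From now on, count an abort as $S=M$, $q=s$, $\xi=0$ and $\omega=1$.

**Lemma 5.4** *On a random batch,* Try *satisfies $\mathbb E[\pi\cdot q]\ge M/(192r)$.*

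**Proof:** This is immediate if the test in line 1 succeeds. Otherwise, let $p$ be the probability that the final score is below $M/16$. While the score is below this value, each execution of lines 3–6 raises it by at least $M/(8N)$ in expectation. The score never decreases, so
$$\mathbb E\,S\ge\max\{pM/8,(1-p)M/16\}\ge M/24.$$
Now apply Lemma 5.1. □

### 5.5 From weighted sums to individual nodes

We use the following form of multiplicative weights [7]. Suppose that vectors $X^1,\dots,X^I\in[0,H]^n$ are revealed in turn, and each may depend on a probability vector $\mu^i$ chosen just before it. For a suitable $I$ polynomial in $n,H,1/\eta$, there is a rule for choosing $\mu^i$ such that every coordinate satisfies
$$\frac1I\sum_iX_v^i\le\frac1I\sum_i\mu^i\cdot X^i+\eta.$$
Applying the rule to $H-X^i$ gives the corresponding lower bound.

Step first makes $I$ rehearsal calls of Try, all from the given state. Each uses its own fresh batch, which is not purchased. An aborted rehearsal just records the conventional values above. Two copies of the rule choose the weights.

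The first uses the lower-bound rule on $q_v/s_v\in[0,1]$, for the nodes with $s_v>0$, with $\eta=1/(768r)$. Obtain $\pi_v$ by rounding $\mu_v/s_v$ down to a power of two. Then $M\ge1/2$ and $\sum_v\mu_vq_v/s_v\ge\pi\cdot q$. By Lemma 5.4, the expected average of $q_v/s_v$ over the rehearsals is at least $1/(384r)-\eta=\gamma$.

The second uses the upper-bound rule on $\omega_v$, with $\eta=1$. If its probability vector is $\mu'$, put $\nu_v=\mu'_v+1/n$. Lemma 5.1 gives $\omega_v\le34n$ and $\mu'\cdot\omega\le34$. Thus the average of each $\omega_v$ is at most $35$.

Step now picks a rehearsal uniformly at random, calls Try with that rehearsal's weights and the input batch, and returns the result. When the input batch is random, this call has the same distribution as the chosen rehearsal. Since $2^{\xi_v/2}\le\omega_v$, part (c) of Lemma 4.1 follows. □

## 6 Decomposing the optimal network: Proof of Lemma 5.2

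### 6.1 Nearly tight separators

Apply Lemma 3.5 with $h=\chi_{F\cup F^*}$ and $\beta=\deg_F+r$. The resulting $x,q$ satisfy (5) for $(b,0)$. Indeed, $\deg_F\le b+s$, and outside $V(F)$ the vector $x$ uses only nodes of $F^*$, each with degree at most $9r$.

We obtain nested sets $W_t$ such that
$$\rho_t:=\bigl(\deg_F(W_t)-\operatorname{def}_h(W_t)\bigr)+r|W_t|+s(A_t\setminus W_t)$$
satisfies
$$\sum_t2^t\rho_t<M/(28r).\tag{9}$$
All three terms of $\rho_t$ are nonnegative.

Put $J=F^*\setminus F$. In this section we use only ends of edges in $F\setminus F^*$. A set is *$t$-closed* if it is $F$-tight, avoids $W_t$, and every edge of $J$ leaving it goes to $W_t$. An end at $W_t$ is *$t$-good* if its foot lies in a $t$-closed set.

**Claim 6.1** *At most $(r+1)(\deg_F(W_t)-\operatorname{def}_h(W_t))$ ends at $W_t$ are not $t$-good.*

**Proof:** Take a family attaining the deficiency. Write the contribution of a member $U$ as $\chi_F(U,W_t)-j(U)$. The integer $j(U)$ is the slack of its cut in $F$ plus the number of edges of $J$ from $U$ to $V\setminus(U\cup W_t)$.

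If $j(U)=0$, then $U$ is $t$-closed. Otherwise $\chi_F(U,W_t)\le r+j(U)\le(r+1)j(U)$. Finally, the sum of the $j(U)$, plus the number of ends at $W_t$ with foot in no member, is at most $\deg_F(W_t)-\operatorname{def}_h(W_t)$. □

### 6.2 Blocks and exits

Add to $F$ the edges of $J$ that avoid $W_t$. The $t$-closed sets are exactly the tight sets of this network that avoid $W_t$, so Fact 3.1 applies to them.

For a good end $a=(w,u)$, the edge $wu$ shows that there is a unique minimal $t$-closed set $U_a^t$ containing $u$. If $U_a^t$ meets a $t$-closed set $X$, their union is $t$-closed. Otherwise the second alternative of Fact 3.1 would give $u\notin X$, and $U_a^t\setminus X$ would contradict minimality.

Merge intersecting sets $U_a^t$, and call the resulting disjoint sets the *$t$-blocks*. They are $t$-closed, so each contains the feet of at most $r$ good ends. We say that these ends belong to the block.

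An *exit* for $a$ is an edge of $J$ leaving $U_a^t$. The ends of a block can be given distinct exits, by Hall's theorem. To check the condition, take any subset of these ends and merge their intersecting sets. Each resulting set $X$ is $t$-closed, and $|F^*\cap\delta(X)|\ge f(X)=|F\cap\delta(X)|$. Hence
$$|J\cap\delta(X)|\ge|(F\setminus F^*)\cap\delta(X)|.$$
The edges counted on the left go to $W_t$, so they are distinct for different $X$. Each is an exit for an end in the subset.

We choose the exits consistently across levels. Call a $(t+1)$-block *broken* if it meets $W_t$. At most $r|W_t|$ ends belong to broken $(t+1)$-blocks. A subset of an unbroken block is $t$-closed exactly when it is $(t+1)$-closed. Thus its ends are $t$-good, with $U_a^t=U_a^{t+1}$.

Starting at the lowest level, choose distinct exits in every block. On moving up one level, keep the exits in unbroken blocks and choose them anew in broken blocks. The exits on each level are then distinct.

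### 6.3 Sparse legs

**Claim 6.2** *Let $a=(w,u)$ be $t$-good, with exit $e$ going to $z\in W_t$. There is a leg of amount one from $a$ to $z$ that is the incidence vector of a set $T\subseteq J$ with these properties:*

*(a) every edge of $T$ other than $e$ lies inside $U_a^t$, and $T$ has maximum degree at most two;*

*(b) if an $F$-tight set $X$ avoids $u,w,z$ and contains an endpoint of an edge of $T$, then some edge of $T$ leaves $X$.*

**Proof:** Let $U\in\mathcal R(a,z)$. By Fact 3.1, $U\cap U_a^t$ is $F$-tight. If it equals $U_a^t$, then $e$ leaves $U$. Otherwise it is not $t$-closed, so an edge of $J$ joins it to $U_a^t\setminus U$. Thus $e$ and the edges of $J$ inside $U_a^t$ cover $\mathcal R(a,z)$. Let $T$ be a minimal subset that does so.

Every edge of $T$ has a *witness* in $\mathcal R(a,z)$ that no other edge of $T$ leaves. Consider two edges at a node $v$. If both witnesses contained $v$, no edge of $T$ would leave their union. If both avoided $v$, no edge would leave their intersection. Both are impossible, which proves (a).

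For (b), we need only consider an edge of $T$ inside $X$. Let $U$ be its witness. By Fact 3.1, one of $U\cup X$ and $U\setminus X$ belongs to $\mathcal R(a,z)$. An edge of $T$ leaving that set is not inside $X$, so it does not leave $U$. It must therefore leave $X$. □

### 6.4 Routing the surplus

We build the walks from the highest level down. Each end will be used at most once overall, with the exit and leg of the level that uses it.

At level $t$, call a previously used end *stale* if, on the way down from the level that used it to level $t$, it belonged to a broken block. Put $n_t=\sum_{t'\ge t}|W_{t'}|$. There are at most $rn_t$ stale ends. Every other used end is $t$-good, with its original set and exit.

Call a $t$-block *spoiled* if it contains the foot of a stale end, an endpoint of its exit, or an endpoint of an edge of its leg. At level $t$ we allow only unused ends of unspoiled blocks. This maintains two invariants.

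First, used ends have distinct exits. A new exit differs from those of stale ends because its block is unspoiled. It differs from the others because exits on a level are distinct.

Second, the total load at any node is at most $2r$. Only unspoiled blocks receive new load. Every leg loading such a block comes from one of its at most $r$ ends, and has maximum degree two. All legs lie in $J$, so this proves Lemma 5.2(ii).

We now count the spoiled blocks. At most $2rn_t$ contain the foot of a stale end or an endpoint of its exit, since the outer endpoint lies in $W_t$. By Claim 6.2(b), every other spoiled block is left by an edge of a stale leg. This edge goes to $W_t$ and is not that leg's exit, so it contributes load at $W_t$. There are at most $2r|W_t|$ such edges. Hence at most $4rn_t$ blocks are spoiled, and they contain at most $4r^2n_t$ ends.

Give each node $v$ a total of $\sigma(v,\deg_{F^*}(v))$ slots, shared by all levels. At level $t$, start $s_v$ tokens at each $v\in A_t\cap W_t$, one at a time. A token at a node acts as follows:

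1. If a slot is free, it takes the slot and goes to the sink.
2. Otherwise, if an allowed end is at the node, it uses that end and moves to the outer endpoint of its exit.
3. Otherwise it is discarded. The ends it has used remain used.

The successful tokens give the required walks, and Lemma 5.2(i) holds by construction.

Suppose that a token is discarded at $v$ on level $t$. Let $k_v=\deg_{F\cap F^*}(v)$, and let $j_v$ count the ends at $v$ that are not $t$-good or belong to spoiled blocks. Since exits are distinct, at most
$$s_v+\deg_{F^*}(v)-k_v$$
tokens ever start or arrive at $v$, counting repeated arrivals. All slots at $v$ are taken, and at least $\deg_F(v)-k_v-j_v$ ends at $v$ are used. By the definition of $\sigma$, at most $j_v$ tokens are discarded at $v$ on this level.

Claim 6.1 and the bound on spoiled blocks now give
$$\varphi_t^*\ge s(A_t)-2r\rho_t-4r^2n_t.$$
We also have $K\le4r^2$, $r|W_t|\le\rho_t$, and $\sum_t2^tn_t\le2\sum_t2^t|W_t|$. Together with (9), these imply
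$$\sum_t2^t(\varphi_t^*-K|W_t|)\ge M-14r\sum_t2^t\rho_t\ge M/2.$$
This proves Lemma 5.2 and completes the proof of Theorem 1.4. □

## 7 Conclusions and open problems

For every fixed bound on the edge-connectivity requirements, node costs can be approximated within a logarithmic factor while all degree bounds are met up to an additive constant. Thus imposing the two objectives together costs only constants beyond what each requires alone.

Three quantitative questions remain. What is the least additive error possible for forests at logarithmic cost? Can $\log n$ be replaced by the logarithm of the number of terminals in Theorem 1.2? Can Theorem 1.3 be improved to cost ratio $O(r\log n)$ and error $O(r)$? It would also be interesting to treat node-connectivity requirements, for which edge-weighted degree-bounded results are known [3, 20].
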